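# RIDGE-LOG: SHARP LIMITS ON THE DRIFT OF EQUIVARIANT DISTANCE STATISTICS FOR GAUSSIAN FACTOR-LOADING BREAKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many detectors of factor-loading breaks, including FLARE, encode two adjacent windows and take the squared Euclidean distance between the codes. We determine how far a better rotation-equivariant encoder can improve such a detector. We consider a whitened Gaussian panel of dimension $p$, independent over time, with a fixed number $r\ge2$ of factors of possibly very different strengths. The leading factor has strength $p^\delta$, $1/2<\delta\le1$, and tilts out of the loading space by an angle $\theta$. Performance is measured by drift, the mean shift of the statistic in null standard deviations. For every window length $h$, every equivariant encoder with polynomially many outputs and finite fourth moments has worst-case drift $\mathcal O(h\theta^2\log^2p)$. The encoder $\log(\boldsymbol S+\sqrt p\,\boldsymbol I)$, with $\boldsymbol S$ the sample covariance, attains this order once $h$ exceeds a constant multiple of $p$. For smooth encoders in the long-window limit, drift controls power, and we find the sharp trade-off with tensor order for both known and unknown strengths. In that limit, an equivariant encoder needs $\exp(\Theta(p^{\delta-1/2}\log p))$ outputs to reach the information-theoretic boundary. Without equivariance, $2pr+1$ outputs suffice.

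## 1 INTRODUCTION

A common way to monitor a high-dimensional panel is to summarize two adjacent windows and compare the summaries. The summary may be a covariance matrix, a spectral projector, a list of moments, or the output of a network. FLARE (Anonymous, 2027) uses a truncated whitened covariance with spectral weights $\log(1+\lambda)$. It standardizes the squared Frobenius distance between two such operators and passes the result to a CUSUM.

FLARE's ablations favor logarithmic weights over raw eigenvalues and over principal angles. Its delay analysis uses a standardized drift of order $hp^\delta\theta^2$, obtained from an assumed estimation rate for factors of comparable strength. These findings raise two questions. Is there a reason for the logarithm? How much could be gained from other weights, or from a much richer encoder?

We answer both questions for rotation-equivariant encoders, allowing the factor strengths to differ. The obstruction comes from the second factor.

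- When it is almost as strong as the first, sampling noise mixes the two. A low-noise code must then barely react to exchanging them.
- When its strength is near $\sqrt p$, its direction is noisy. The code must then barely react to tilting it.
- Its estimated strength is noisy too, so the code can change only slowly between these two situations.

An exchange, a tilt of the second factor, and the reverse exchange together tilt the first factor. The code therefore reacts weakly to that break, however strong the first factor is.

Write $s=\lambda/\sqrt p$, where $\lambda\in[2\sqrt p,p]$ is the leading strength. In the Gaussian model of Section 3, we make three contributions.

1. We bound the drift of every equivariant encoder with values in tensors of order at most $k$, where $2\le k\le s$. The worst-case bound has order $h\theta^2k\log^2(es/k)$. It becomes $h\theta^2k(s/k)^{1/r}$ if the encoder may be tuned to the true strengths. Both bounds hold for every $h$ and need only finite fourth moments.
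2. We show that a matrix logarithm with ridge $\sqrt p$ attains the first bound for $k=2$ when $h\ge C_0p$. It needs no estimate of the rank or the strengths.
3. For smooth encoders in the long-window limit, we turn the bounds into statements about power and match both for every such $k$. This determines the logarithm of the output dimension needed for optimal detection, up to constants.

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the semidefinite order, and $x_+=\max(x,0)$. The constants $c,C,C_0$ are absolute. A subscript $r$, as in $c_r$ or $\asymp_r$, allows dependence on $r$ alone.

## 2 RELATED WORK

**Tests for loading spaces and eigenvectors.** Classical eigenvector tests weight each direction by its sampling precision (Anderson, 1963). High-dimensional tests for eigenspaces and eigenvectors are developed by Silin & Fan (2020) and Fan et al. (2024). Koo et al. (2026) separate loading breaks from factor-variance breaks. These works construct particular procedures. They do not ask what the best encoder can do once the comparison is required to be a Euclidean distance.

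**Distance statistics.** Li & Chen (2012) test covariance equality through the Frobenius distance. Optimality results for Frobenius statistics are available for dense covariance alternatives (Hansen et al., 2026) and for projectors of well-connected networks (Brahma et al., 2026). Koman (2026) studies the local power of a two-window statistic under rotations. Hagrass et al. (2024) show that kernel mean distances can be suboptimal and repair them using covariance information. The log-Euclidean distance is due to Arsigny et al. (2007), and a ridge version appears in Minh et al. (2014). What is new here is the ridge level $\sqrt p$ and its optimality. We know of no earlier bound that covers all equivariant encoders of a given size.

**Equivariant embeddings.** Nash (1954) gives low-dimensional isometric embeddings of Riemannian manifolds, and Moore & Schlafly (1980) prove the existence of equivariant ones in the compact case. Our size bound quantifies the cost of equivariance in a statistical problem. The proofs use the Cramér–Rao inequality, Schoenberg's (1942) expansion, and the principle that motion along a commutator is controlled by motion along its generators (Hörmander, 1967).

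## 3 ENCODE-AND-COMPARE FRAMEWORK

### 3.1 PROBLEM SETUP

A *regime* is a covariance matrix
$$\boldsymbol\Sigma=\boldsymbol I+\sum_{i=1}^r\lambda_i\boldsymbol u_i\boldsymbol u_i^\top,\qquad \lambda=\lambda_1>\lambda_2>\dots>\lambda_r\ge1,$$
with orthonormal $\boldsymbol u_i\in\mathbb R^p$. Let $\mathcal R_\lambda$ be the set of regimes with leading strength $\lambda$. The identity noise covariance represents exact whitening.

A *tilt* by $\theta\in(0,\pi/2]$ replaces $\boldsymbol u_1$ by $\cos\theta\,\boldsymbol u_1+\sin\theta\,\boldsymbol v$, where $\boldsymbol v$ is a unit vector orthogonal to the loading space. Call the result $\boldsymbol\Sigma_\theta$. This is a rank-preserving span-changing break with maximal principal angle $\theta$.

The windows $\boldsymbol X_L,\boldsymbol X_R\in\mathbb R^{p\times h}$ have mutually independent columns with laws $N(0,\boldsymbol\Sigma)$ and $N(0,\boldsymbol\Sigma_\theta)$, respectively. The null is $\theta=0$. For a window $\boldsymbol X$, put $\boldsymbol S=\boldsymbol X\boldsymbol X^\top/h$.

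### 3.2 EQUIVARIANT ENCODERS

An *encoder* is a measurable map $\Phi$ from windows to a finite-dimensional Euclidean space $V$. It may depend on $p,h,r$ and $\lambda$. It is *equivariant* if
$$\Phi(\boldsymbol Q\boldsymbol X)=\pi(\boldsymbol Q)\Phi(\boldsymbol X)\qquad\text{for all }\boldsymbol Q\in O(p),$$
for some continuous orthogonal representation $\pi$ on $V$. The class $\mathcal C_k$ consists of the equivariant encoders satisfying at least one of two conditions:

- $V$ is an invariant subspace of a finite direct sum of tensor powers $(\mathbb R^p)^{\otimes j}$ with $j\le k$;
- $\dim V\le p^{k/4}$.

Thus $\mathcal C_2$ contains every operator $\sum_iw_i\hat{\boldsymbol u}_i\hat{\boldsymbol u}_i^\top$ built from sample eigenvectors, with weights depending arbitrarily on the sample spectrum. This includes FLARE's operator at any truncation rank, when it is computed by eigendecomposition. Polynomial-kernel mean embeddings of degree $k$ belong to $\mathcal C_k$.

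An equivariant encoder is *regular* if $\Phi=F(\boldsymbol S)$, where $F$ has at most linear growth, is $C^1$ near each regime in $\mathcal R_\lambda$, and has nonzero derivative there. Only the long-window results use regularity.

### 3.3 DISTANCE STATISTIC AND DRIFT

The statistic and its *drift* are
$$T=\|\Phi(\boldsymbol X_L)-\Phi(\boldsymbol X_R)\|^2,\qquad \mathcal D(\theta)=\frac{\mathbb E_\theta T-\mathbb E_0T}{\sqrt{\operatorname{Var}_0T}},$$
with $0/0=0$. Drift is the amount by which a break raises the mean increment of a CUSUM standardized by the true null standard deviation. The *level-$\alpha$ test* rejects when the statistic exceeds its upper $\alpha$-quantile under the null at $\boldsymbol\Sigma$. Every encoder is thus given exact calibration.

The *Ridge-Log* encoder is
$$\Phi(\boldsymbol X)=\log(\boldsymbol S+\sqrt p\,\boldsymbol I).$$
It is regular and belongs to $\mathcal C_2$.

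## 4 THEORETICAL GUARANTEES

The following assumptions hold throughout.

**Assumption 1 (Strength range).** We have $r\ge2$, $p\ge\max(256,2r)$ and $2\sqrt p\le\lambda\le p$. We set $s=\lambda/\sqrt p$, and $k$ is an integer with $2\le k\le s$.

**Assumption 2 (Moments).** Equivariant encoders have finite fourth moments whenever the columns of the window are i.i.d. $N(0,\boldsymbol\Sigma)$ with $\boldsymbol\Sigma\succ0$.

**Theorem 3 (Drift ceilings).** *Let $h\ge1$ and $\Phi\in\mathcal C_k$.*

*(i) Unknown strengths. There is a regime in $\mathcal R_\lambda$ at which, for all $\theta$,*
$$\mathcal D(\theta)\le72\,h\theta^2\,k\log^2(es/k).$$

*(ii) Known strengths. At the regime with $\lambda_i=\sqrt p\,s^{(r+1-i)/r}$, which does not depend on $\Phi$, for all $\theta$,*
$$\mathcal D(\theta)\le112\,r^2\,h\theta^2\,k\,(s/k)^{1/r}.$$

**Theorem 4 (Ridge-Log).** *If $h\ge C_0p$, then at every regime in $\mathcal R_\lambda$ Ridge-Log satisfies*
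$$\mathcal D(\theta)\ge\frac cr\,h\theta^2\log^2(1+s).$$
*Its level-$\alpha$ test has power at least $1-\alpha$ whenever $h\theta^2\log^2(1+s)\ge Cr/\alpha$.*

**Corollary 5 (Polynomial-size encoders).** *Fix $r$, $A\ge2$ and $\delta\in(1/2,1]$, and let $\lambda=p^\delta$. For all large $p$, all $h\ge C_0p$ and all $\theta\in(0,\pi/2]$,*
$$\sup_\Phi\ \inf_{\boldsymbol\Sigma\in\mathcal R_\lambda}\mathcal D(\theta)\asymp h\theta^2\log^2p,$$
*where the supremum is over equivariant encoders with $\dim V\le p^A$. The constants depend only on $r,A,\delta$, and Ridge-Log attains this order.*

The corollary follows from Theorem 4 and from Theorem 3(i) with $k=\lceil4A\rceil$. In the worst case, a polynomially strong factor yields only a polylogarithmic gain in drift. The next result concerns power and covers the whole range of $k$.

**Theorem 6 (Long-window detection boundary).** *Fix $p$ and $\lambda$, and let $h\to\infty$ with $\theta=t/\sqrt h$.*

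*(i) Power. For a regular encoder, $\mathcal D(\theta)\to t^2\mathcal E$, where the efficiency $\mathcal E=\mathcal E(F,\boldsymbol\Sigma)$ does not depend on $t$. The limiting power of the level-$\alpha$ test is at most $\alpha+C(t^2\mathcal E)^{1/6}$. It is at least $1-\alpha$ if $t^2\mathcal E\ge16/\alpha$.*

*(ii) Sharp trade-off. Over regular encoders in $\mathcal C_k$ and regimes in $\mathcal R_\lambda$,*
$$\sup_F\inf_{\boldsymbol\Sigma}\mathcal E\asymp_rk\log^2(es/k),\qquad \inf_{\boldsymbol\Sigma}\sup_F\mathcal E\asymp_rk\,(s/k)^{1/r}.$$

The detection boundary of a regular encoder is therefore $\theta^2\asymp1/(h\mathcal E)$. For unrestricted tests it is $\theta^2\asymp_r1/(hs)$, by Proposition A.1.

**Corollary 7 (Size needed for optimal detection).** *Let $0<\eta\le1$. A regular encoder with $\mathcal E\ge\eta s$ at the regime of Theorem 3(ii) has*
$$\log\dim V\ge c_r\eta^2s\log p.$$
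*Conversely, some regular encoder with $\log\dim V\le C_rs\log p$ has $\mathcal E\ge c_rs$ throughout $\mathcal R_\lambda$.*

For a pervasive leading factor, $\lambda=p$, the required dimension is $\exp(\Theta(\sqrt p\log p))$. Proposition A.1 shows that this cost disappears if either equivariance or the distance form is dropped.

## 5 WORKED COMPARISON

Table 1 lists long-window efficiencies for $\lambda=p^\delta$, with $r$ and $\delta\in(1/2,1]$ fixed. The entries are derived in Appendix B; no simulations are used. The first three rows truncate at the true rank.

**Table 1:** Order of the efficiency against a tilt of the leading factor. Larger is better.

| Statistic | At a given regime | Worst case over $\mathcal R_\lambda$ |
|---|---|---|
| Span projector, $w_i=1$ | $\lambda_r/\sqrt p$ | $p^{-1/2}$ |
| Raw weights, $w_i=\lambda_i$ | $1$ | $1$ |
| FLARE weights, $w_i=\log(1+\lambda_i)$ | $\dfrac{\log^2p}{1+\sqrt p\,\log^2(1+\lambda_r)/\lambda_r}$ | $p^{-1/2}\log^2p$ |
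| Ridge-Log | $\log^2p$ | $\log^2p$ |
| Bilinear statistic of Appendix A | $p^{\delta-1/2}$ | $p^{\delta-1/2}$ |

FLARE's logarithm has the right shape but gives too much weight to factors weaker than $\sqrt p$. The ridge improves its worst-case efficiency by a factor of order $\sqrt p$. No regular encoder of polynomial size gains more than a further constant factor.

## 6 CONCLUSION

For Gaussian panels with unequal factor strengths and a leading strength $p^\delta$, $\delta>1/2$, Ridge-Log has the best order of worst-case drift among equivariant encoders of polynomial size, provided $h\ge C_0p$. In the long-window limit, higher tensor order helps at the rates of Theorem 6.

The ceilings hold for every window length, but the matching results in Theorem 6 take $h\to\infty$ first. For irregular encoders we bound drift and make no claim about power. Estimated whitening, serial dependence and data-driven calibration are not treated.

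## A TECHNICAL DETAILS

Let $(\hat\ell_i,\hat{\boldsymbol u}_i)$ be the leading sample eigenpairs of a window, and put $\hat\lambda_i=(\hat\ell_i-1)_+$. Define
$$\widetilde{\boldsymbol\Sigma}=\boldsymbol I+p^{-1/2}\sum_{i\le r}\hat\lambda_i\hat{\boldsymbol u}_i\hat{\boldsymbol u}_i^\top,\qquad B=\big\langle\widetilde{\boldsymbol\Sigma}_L-\widetilde{\boldsymbol\Sigma}_R,\ \widetilde{\boldsymbol\Sigma}_R^{-1}-\widetilde{\boldsymbol\Sigma}_L^{-1}\big\rangle_F.$$
The bilinear statistic $B$ is a multiple of the symmetrized Kullback–Leibler divergence between the two shrunken models. Like FLARE's statistic, it depends only on the two spectra and the cross-Gram matrix of the eigenvectors. The following benchmark uses standard arguments.

**Proposition A.1 (Unrestricted tests).** *In the limit of Theorem 6, at every regime in $\mathcal R_\lambda$:*

*(i) Any level-$\alpha$ test has power at most $\alpha+\frac12(e^{t^4s^2}-1)^{1/2}+o(1)$, averaged over a uniform tilt direction $\boldsymbol v$.*

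*(ii) The level-$\alpha$ test based on $B$ has limiting power at least $1-\alpha$ if $t^2s\ge C_r/\alpha$. The same holds for the distance statistic of a single non-equivariant encoder with $2pr+1$ outputs.*

**Remark A.2 (Bias corrections).** Theorem 3 also holds for $T-q(\boldsymbol X_L)-q(\boldsymbol X_R)$, where $q$ is rotation-invariant and square-integrable. The proof of Lemma B.2 applies unchanged. This covers the usual U-statistic corrections.

## B TECHNICAL PROOFS

Put $o=r+1$. Complete the loading directions to an orthonormal basis with $\boldsymbol u_o=\boldsymbol v$. The eigenvalues of $\boldsymbol\Sigma$ are $\ell_i=1+\lambda_i$ for $i\le r$ and $\ell_i=1$ otherwise.

Let $\boldsymbol R_{ij}(\phi)$ be the plane rotation moving $\boldsymbol u_i$ toward $\boldsymbol u_j$ by the angle $\phi$. The Fisher information per observation is $1/2$ for $\log\ell_i$, and for this angle it is
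$$J_{ij}=\frac{(\ell_i-\ell_j)^2}{\ell_i\ell_j}=4\sinh^2\Big(\frac12\log\frac{\ell_i}{\ell_j}\Big).$$

Let $m$ be a $V$-valued map on covariance matrices that is $C^1$ near each regime and satisfies $m(\boldsymbol Q\boldsymbol\Sigma\boldsymbol Q^\top)=\pi(\boldsymbol Q)m(\boldsymbol\Sigma)$. At a regime, define
$$\partial_im=\frac{\partial m}{\partial\log\ell_i},\qquad b_{ij}=\frac d{d\phi}\pi(\boldsymbol R_{ij}(\phi))m\Big|_{\phi=0},$$
$$\Omega=2\sum_{i\le r}\partial_im\,\partial_im^\top+\sum_{i\le r}\ \sum_{i<j\le p}\frac{b_{ij}b_{ij}^\top}{J_{ij}},\qquad \nu=\|\Omega\|_F.$$
The displacement $\omega(\boldsymbol Q)=\|\pi(\boldsymbol Q)m-m\|$ is subadditive under products and unchanged by inversion. It vanishes when $\boldsymbol Q$ commutes with $\boldsymbol\Sigma$. A one-parameter orbit has constant speed, so
$$\omega(\boldsymbol R_{ij}(\phi))\le|\phi|\,\|b_{ij}\|.\tag{1}$$

### B.1 NULL NOISE AND SENSITIVITY

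**Lemma B.1 (Noise budget).** *For $i\le r$ and $i<j\le r$,*
$$\|\partial_im\|^2\le\frac\nu2,\qquad \|b_{ij}\|^2\le\nu J_{ij}\le\frac{\nu\lambda_i}{\lambda_j},\qquad \|b_{io}\|^2\le\frac{\sqrt2\,\nu J_{io}}{\sqrt p}\le\frac{\sqrt2\,\nu\lambda_i}{\sqrt p}.\tag{2}$$
*Conversely,*
$$\nu\le2\sum_{i\le r}\|\partial_im\|^2+\sum_{i<j\le r}\frac{\|b_{ij}\|^2}{J_{ij}}+\sqrt p\sum_{i\le r}\frac{\|b_{io}\|^2}{J_{io}}.\tag{3}$$

*Proof.* Fix $i\le r$ and distinct $j,j'>r$. The reflection $\boldsymbol u_j\mapsto-\boldsymbol u_j$ fixes $m$ and $b_{ij'}$ and negates $b_{ij}$. Hence $b_{ij}\perp b_{ij'}$. Exchanging $\boldsymbol u_j$ and $\boldsymbol u_{j'}$ shows that these vectors have equal norms. Therefore
$$\Big\|\sum_{j>r}b_{ij}b_{ij}^\top\Big\|_F=\sqrt{p-r}\,\|b_{io}\|^2.$$
The Frobenius norm is monotone on positive semidefinite matrices, and $p-r\ge p/2$. This gives (2). The triangle inequality gives (3). □

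**Lemma B.2 (Drift is controlled by the mean code).** *For an equivariant encoder, let $m(\boldsymbol\Sigma)=\mathbb E_{\boldsymbol\Sigma}\Phi$. Then*
$$\mathbb E_\theta T-\mathbb E_0T=\omega(\boldsymbol R_{1o}(\theta))^2,\qquad \operatorname{Var}_0T\ge4\nu^2/h^2.$$
*In particular, $\|b_{1o}\|^2\le M\nu$ implies $\mathcal D(\theta)\le Mh\theta^2/2$.*

*Proof.* The Gaussian laws form an exponential family. Hence $m$ is smooth and may be differentiated under the integral. It inherits equivariance from $\Phi$.

Let $\Gamma=\operatorname{Cov}_{\boldsymbol\Sigma}\Phi$. A tilt conjugates $\Gamma$ by an orthogonal matrix and so preserves its trace. This proves the first identity.

Under the null, $T=\|Y\|^2+\|Y'\|^2-2\langle Y,Y'\rangle$, where $Y,Y'$ are independent centered codes. The last term is uncorrelated with every square-integrable function of one window. Thus $\operatorname{Var}_0T\ge4\|\Gamma\|_F^2$.

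In the basis $(\boldsymbol u_i)$, the scores of the parameters appearing in $\Omega$ are multiples of $\sum_t(X_{it}^2-\ell_i)$ and $\sum_tX_{it}X_{jt}$. They are uncorrelated. The Cramér–Rao inequality therefore gives $h\Gamma\succeq\Omega$, and so $h\|\Gamma\|_F\ge\nu$. The last claim follows from (1). □

Together with (2), this gives $\mathcal D(\theta)\le h\theta^2s$ for every equivariant encoder at every regime.

**Lemma B.3 (Small encoders cannot oscillate quickly).** *If $V$ satisfies either condition defining $\mathcal C_k$, then*
$$\|b_{1o}\|^2\le4k\,\omega\big(\boldsymbol R_{1o}(k^{-1/2})\big)^2.$$

*Proof.* Consider the unit sphere in the span of $\boldsymbol u_1,\boldsymbol u_{r+1},\dots,\boldsymbol u_p$. This span has dimension $d=p-r+1\ge p/2$. For $\boldsymbol x$ on the sphere, set $f(\boldsymbol x)=\pi(\boldsymbol Q)m$, where $\boldsymbol Q\in O(p)$ fixes $\boldsymbol u_2,\dots,\boldsymbol u_r$ and sends $\boldsymbol u_1$ to $\boldsymbol x$. The value does not depend on the choice of $\boldsymbol Q$.

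Schoenberg's theorem states that a continuous, rotation-invariant, positive semidefinite kernel on the sphere is a nonnegative combination of the Gegenbauer polynomials $G_n^{(d)}$, normalized by $G_n^{(d)}(1)=1$. Thus
$$\langle f(\boldsymbol x),f(\boldsymbol y)\rangle=\sum_n\beta_nG_n^{(d)}(\langle\boldsymbol x,\boldsymbol y\rangle),\qquad\beta_n\ge0.$$

We claim that $\beta_n=0$ for $n>k$. Under the tensor condition, $\langle m,\pi(\boldsymbol R_{1o}(\phi))m\rangle$ is a trigonometric polynomial of degree at most $k$, which proves the claim.

Under the dimension condition, the kernel has rank at most $\dim V\le p^{k/4}$. If $\beta_n>0$, its rank is at least the dimension of the spherical harmonics of degree $n$. That dimension is nondecreasing in $n$, and multilinear monomials are harmonic. Since $k\le\sqrt p$ and $p\ge256$, an index $n>k$ would force rank at least
$$\binom d{k+1}\ge\Big(\frac{\sqrt p}4\Big)^{k+1}\ge p^{(k+1)/4},$$
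a contradiction.

We use two standard facts (Atkinson & Han, 2012). First, $|G_n^{(d)}|\le1$ on $[-1,1]$. Second,
$$(G_n^{(d)})'=\gamma_nG_{n-1}^{(d+2)},\qquad\gamma_n=\frac{n(n+d-2)}{d-1}.$$
Applying the second fact twice gives $|(G_n^{(d)})''|\le\gamma_n^2$. Also $\gamma_n\le2k$ for $n\le k$.

Take $\phi=k^{-1/2}$ and $x=1-\cos\phi$, so that $1/(4k)\le x\le1/(2k)$. Taylor's formula gives $1-G_n^{(d)}(1-x)\ge\gamma_nx/2$. Since $\|b_{1o}\|^2=\sum_n\beta_n\gamma_n$,
$$\omega(\boldsymbol R_{1o}(\phi))^2=2\sum_n\beta_n\big(1-G_n^{(d)}(1-x)\big)\ge\frac{\|b_{1o}\|^2}{4k}.\qquad\square$$

### B.2 DRIFT CEILINGS

*Proof of Theorem 3(i).* Let $m$ be the mean code. Fix the basis and, if $r\ge3$, fix distinct strengths $\lambda_3,\dots,\lambda_r$ in $[1,2]$. Let $\lambda_2$ range over $[k\sqrt p/2,\lambda/2]$. In the coordinate $\log\ell_2$, this path has length at most $L=\log(s/k)$.

Choose a regime on the path where $\nu$ takes its maximum $\bar\nu$, and compute $\omega$ there. By (2), any two values of $m$ on the path differ by at most $L\sqrt{\bar\nu}$. Their displacements under any $\boldsymbol Q$ therefore differ by at most $2L\sqrt{\bar\nu}$.

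At the upper endpoint, (2) gives $\|b_{12}\|^2\le2\bar\nu$. At the lower endpoint it gives $\|b_{2o}\|^2\le k\bar\nu$. Hence, at the chosen regime,
$$\omega(\boldsymbol R_{12}(\pi/2))\le\Big(\frac\pi{\sqrt2}+2L\Big)\sqrt{\bar\nu},\qquad \omega(\boldsymbol R_{2o}(k^{-1/2}))\le(1+2L)\sqrt{\bar\nu}.$$
Now
$$\boldsymbol R_{1o}(\phi)=\boldsymbol R_{12}(\pi/2)^{-1}\boldsymbol R_{2o}(\phi)\boldsymbol R_{12}(\pi/2).$$
Subadditivity yields $\omega(\boldsymbol R_{1o}(k^{-1/2}))\le6(1+L)\sqrt{\bar\nu}$. By Lemma B.3, the chosen regime satisfies
$$\|b_{1o}\|^2\le144\,k\log^2(es/k)\,\nu.\tag{4}$$
Lemma B.2 completes the proof. □

*Proof of Theorem 3(ii).* At this regime, (2) gives
$$\|b_{i,i+1}\|^2\le\zeta^2:=\sqrt2\,\nu s^{1/r}\qquad(1\le i\le r).$$
Set $\phi=k^{-1/2}$, and choose $\vartheta\in(0,\pi/2)$ with $\sin^r\vartheta=\sin(\phi/2)$. Then $\vartheta\le\frac\pi2k^{-1/(2r)}$.

Apply $\boldsymbol R_{12}(\vartheta),\dots,\boldsymbol R_{r,r+1}(\vartheta)$ in turn to $\boldsymbol u_1$. The first $r+1$ coordinates of the result are
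$$\boldsymbol x=(\cos\vartheta,\ \sin\vartheta\cos\vartheta,\ \dots,\ \sin^{r-1}\vartheta\cos\vartheta,\ \sin^r\vartheta).$$
Next, for $i=r-1,\dots,1$, rotate in the plane $(i,i+1)$ to remove coordinate $i+1$. The tangent of the required angle has absolute value
$$\frac{\|(x_{i+1},\dots,x_r)\|}{x_i}\le\frac{\|(x_{i+1},\dots,x_{r+1})\|}{x_i}=\tan\vartheta.$$
The product $\boldsymbol Q$ of these $2r-1$ rotations therefore satisfies
$$\boldsymbol Q\boldsymbol u_1=\cos(\phi/2)\boldsymbol u_1+\sin(\phi/2)\boldsymbol u_o,\qquad\omega(\boldsymbol Q)\le2r\vartheta\zeta.$$

Let $\boldsymbol H=\boldsymbol I-2\boldsymbol u_1\boldsymbol u_1^\top$, so that $\omega(\boldsymbol H)=0$. The reflections $\boldsymbol Q\boldsymbol H\boldsymbol Q^{-1}$ and $\boldsymbol H$ have normals at angle $\phi/2$, and their product is $\boldsymbol R_{1o}(\phi)$. Hence $\omega(\boldsymbol R_{1o}(\phi))\le4r\vartheta\zeta$. By Lemma B.3,
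$$\|b_{1o}\|^2\le64kr^2\vartheta^2\zeta^2\le224\,r^2k(s/k)^{1/r}\nu.\tag{5}$$
Lemma B.2 completes the proof. □

### B.3 THE RIDGE-LOG ENCODER

*Proof of Theorem 4.* Write $F(\boldsymbol S)=\log(\boldsymbol S+\sqrt p\,\boldsymbol I)$. For a window with covariance $\boldsymbol\Sigma$, write $\boldsymbol X=\boldsymbol\Sigma^{1/2}\boldsymbol Z$ with $\boldsymbol Z$ standard Gaussian. Let $\kappa=\max(\sigma_{\max}^2,\sigma_{\min}^{-2})\ge1$, using the singular values of $\boldsymbol Z/\sqrt h$. Then
$$\kappa^{-1}\boldsymbol\Sigma\preceq\boldsymbol S\preceq\kappa\boldsymbol\Sigma.$$

These singular values lie within $\sqrt{p/h}+x$ of $1$ with probability at least $1-2e^{-hx^2/2}$ (Davidson & Szarek, 2001). For $h\ge2p$, also $\mathbb P(\sigma_{\min}\le x)\le(2ex)^{h-p+1}$ (Halko et al., 2011). Thus $\kappa\to1$ in $L^6$ as $h/p\to\infty$, uniformly in $p$. Choose $C_0$ so that $\mathbb E\kappa^6\le3/2$. Jensen's inequality then gives $\mathbb E\log\kappa\le0.07$.

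*Mean shift.* By sign symmetry, $m=\mathbb EF(\boldsymbol S)$ is diagonal in the basis $(\boldsymbol u_i)$. Operator monotonicity of the logarithm gives $\|F(\boldsymbol S)-F(\boldsymbol\Sigma)\|\le\log\kappa$. Hence
$$m_{11}-m_{oo}\ge\log\Big(1+\frac\lambda{1+\sqrt p}\Big)-0.14\ge\frac12\log(1+s).$$
By Lemma B.2,
$$\Delta:=\mathbb E_\theta T-\mathbb E_0T=2(m_{11}-m_{oo})^2\sin^2\theta\ge c\,\theta^2\log^2(1+s).\tag{6}$$

*Gradient bound.* For $\boldsymbol A\succeq0$, let $\boldsymbol W_{\boldsymbol A}=\boldsymbol A(\boldsymbol A+\sqrt p\,\boldsymbol I)^{-1}$. Put
$$\boldsymbol W=\boldsymbol W_{\boldsymbol\Sigma}+\boldsymbol W_{\boldsymbol\Sigma_\theta},\qquad\|\boldsymbol H\|_W^2=\operatorname{tr}(\boldsymbol W\boldsymbol H\boldsymbol W\boldsymbol H)$$
for symmetric $\boldsymbol H$. We have $\|\boldsymbol W\|\le2$. The choice of ridge gives $\operatorname{tr}\boldsymbol W_{\boldsymbol\Sigma}^2\le r+1$, so $\operatorname{tr}\boldsymbol W^2\le4(r+1)$.

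Let $\boldsymbol G$ be the derivative of $F$ at $\boldsymbol S$ in the direction $\boldsymbol H$. This derivative is self-adjoint, so
$$\|\nabla_{\boldsymbol Z}\langle F(\boldsymbol S),\boldsymbol H\rangle\|_F^2=\frac4h\operatorname{tr}(\boldsymbol\Sigma\boldsymbol G\boldsymbol S\boldsymbol G)\le\frac{4\kappa}h\operatorname{tr}(\boldsymbol S\boldsymbol G\boldsymbol S\boldsymbol G).$$
Work in an eigenbasis of $\boldsymbol S$, with eigenvalues $x_i$. There $G_{ij}$ is $H_{ij}$ times a divided difference of $\log(\cdot+\sqrt p)$. The logarithmic mean dominates the geometric mean, so
$$G_{ij}^2\le\frac{H_{ij}^2}{(x_i+\sqrt p)(x_j+\sqrt p)}.$$
Thus $\operatorname{tr}(\boldsymbol S\boldsymbol G\boldsymbol S\boldsymbol G)\le\operatorname{tr}(\boldsymbol W_{\boldsymbol S}\boldsymbol H\boldsymbol W_{\boldsymbol S}\boldsymbol H)$. Operator monotonicity also gives $\boldsymbol W_{\boldsymbol S}\preceq\boldsymbol W_{\kappa\boldsymbol\Sigma}\preceq\kappa\boldsymbol W$. Consequently, for either window,
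$$\|\nabla_{\boldsymbol Z}\langle F(\boldsymbol S),\boldsymbol H\rangle\|_F^2\le\frac{4\kappa^3}h\|\boldsymbol H\|_W^2.\tag{7}$$

*Variance.* We use the Gaussian Poincaré inequality $\|f-\mathbb Ef\|_{L^q}\le C\|\nabla f\|_{L^q}$ for $q=2,4$ (Pisier, 1986). Let $\boldsymbol Y$ be the centered code of either window, written in an eigenbasis of $\boldsymbol W$, whose eigenvalues are $W_i$. The case $q=4$ and (7) give $\|Y_{ij}\|_{L^4}^2\le CW_iW_j/h$. By Minkowski's inequality,
$$\big\|\,\|\boldsymbol Y\|_W^2\big\|_{L^2}\le\frac Ch\sum_{i,j}W_i^2W_j^2\le\frac{Cr^2}h.$$

Let $\boldsymbol K=F(\boldsymbol S_L)-F(\boldsymbol S_R)$. Then $T=\|\boldsymbol K\|_F^2$ and $\|\mathbb E\boldsymbol K\|_W^2\le4\Delta$. Apply the case $q=2$, using (7) pointwise with $\boldsymbol H=\pm2\boldsymbol K$, and then Cauchy–Schwarz:
$$\operatorname{Var}_\theta T\le\frac Ch\,\mathbb E\big[(\kappa_L^3+\kappa_R^3)\|\boldsymbol K\|_W^2\big]\le C\Big(\frac\Delta h+\frac{r^2}{h^2}\Big).\tag{8}$$

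At $\theta=0$, the standard deviation is therefore at most $Cr/h$. With (6), this proves the drift bound.

By Chebyshev's inequality, the null quantile is at most $\mathbb E_0T+Cr/(h\sqrt\alpha)$. If $h\Delta$ exceeds a large multiple of $r/\alpha$, this is below $\mathbb E_\theta T-\Delta/2$. By (8), the probability of a miss is then at most $4\operatorname{Var}_\theta T/\Delta^2\le\alpha$. □

### B.4 LONG WINDOWS

*Proof of Theorem 6(i).* Differentiability and linear growth give $\|F(\boldsymbol S)-F(\boldsymbol\Sigma)\|\le C_{F,\boldsymbol\Sigma}\|\boldsymbol S-\boldsymbol\Sigma\|$ for all $\boldsymbol S$. The delta method therefore gives
$$\sqrt h\,(F(\boldsymbol S)-F(\boldsymbol\Sigma))\Rightarrow\xi\sim N(0,\Gamma_\infty),\qquad\Gamma_\infty\ne0,$$
with convergence of all moments.

Use the notation of this appendix with $m=F$. The upper-triangular entries of $\sqrt h(\boldsymbol S-\boldsymbol\Sigma)$ are asymptotically independent. Their limiting variances are $2\ell_i^2$ on the diagonal and $\ell_i\ell_j$ off it. The entries with $i\le r$ contribute exactly $\Omega$. Hence $\Gamma_\infty\succeq\Omega$, with equality if $F$ depends only on the top $r$ eigenpairs.

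By equivariance, $hT\Rightarrow\|\sqrt2\,\xi+tb_{1o}\|^2$, again with convergence of moments. The null limit has standard deviation $\sigma=\sqrt8\,\|\Gamma_\infty\|_F$. The drift thus tends to $D=t^2\mathcal E$, where
$$\mathcal E=\frac{\|b_{1o}\|^2}{\sqrt8\,\|\Gamma_\infty\|_F}.\tag{9}$$

The alternative limit equals the null limit $2\|\xi\|^2$, plus $D\sigma$, plus a centered linear term. The linear term has variance at most $3D\sigma^2$ and is uncorrelated with $\|\xi\|^2$. If $D\ge16/\alpha$, Chebyshev's inequality bounds the probability of a miss by $4(1+3D)/D^2\le\alpha$.

For the upper bound on power, assume $0<D\le1$; the other cases are trivial. The two limits then differ by at most $3\sqrt D\,\sigma$ in $L^1$. A nonzero quadratic polynomial $P$ of a Gaussian vector satisfies $\mathbb P(|P|\le\epsilon\|P\|_{L^2})\le C\sqrt\epsilon$ (Carbery & Wright, 2001). Apply this to the null limit minus its threshold, whose $L^2$ norm is at least $\sigma$. The power is at most $\alpha+C\sqrt\epsilon+3\sqrt D/\epsilon$. Take $\epsilon=D^{1/3}$. □

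*Proof of Theorem 6(ii).* The proofs of (4) and (5) use only that $m$ is equivariant and $C^1$. Applying them to $m=F$ and using (9) gives both upper bounds.

For the constructions, put
$$a_i=\log(1+\lambda_i/\sqrt p),\qquad a_{r+1}=0,\qquad g_j=a_j-a_{j+1}.$$
Then $\sum_jg_j=\log(1+s)$. Direct calculation gives $J_{ij}\ge4\sinh^2((a_i-a_j)/2)$ for $i<j\le r$, and $J_{io}\ge4\sqrt p\,\sinh^2(a_i/2)$. So (3) implies
$$\nu\le2\sum_{i\le r}\|\partial_iF\|^2+\sum_{i<j\le r+1}\frac{\|b_{ij}\|^2}{4\sinh^2((a_i-a_j)/2)}.\tag{10}$$

Let $\boldsymbol P_j$ be the projector onto the top $j$ eigenvectors. Apart from Ridge-Log, the encoders below are bounded functions of the top $r$ sample eigenpairs, with $\hat\lambda_i$ in place of $\lambda_i$. We set them to zero when the top $r+1$ eigenvalues are not distinct. They are smooth near every regime, and $\|\Gamma_\infty\|_F=\nu$.

*Bounded order.* Suppose $k<4(r+1)$. Ridge-Log gives the first lower bound, by Theorem 4. For the second, take $F=\boldsymbol P_j$, where $g_j\ge r^{-1}\log(1+s)$ is a largest gap at the given regime. Then $\partial_iF=0$. Also $\|b_{il}\|^2=2$ if $i\le j<l$, and $b_{il}=0$ otherwise. Equations (9) and (10) give
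$$\mathcal E\ge c_r\sinh^2(g_j/2)\ge c_rs^{1/r}.$$

*A building block.* Now let $n=k/(2r+2)\ge2$. For $y\in[0,\infty)^r$ with $\sum_jy_j=\log n$, let $\psi_y\in L^2(\mathbb R^p)$ be the square root of the centered Gaussian density with covariance $\exp(\sum_jy_j\boldsymbol P_j)$.

The Hermite operator $\mathcal N=-\nabla^2+\|\boldsymbol x\|^2/4-p/2$ has eigenvalues $0,1,2,\dots$. As a representation of $O(p)$, its $j$-th eigenspace is the space of symmetric tensors of order $j$. Let $\Pi_k$ project onto the eigenvalues at most $k$, and set $F_y=\Pi_k\psi_y$. This encoder lies in $\mathcal C_k$, and it satisfies $\|F_y\|\le1$ and $\partial_iF_y=0$.

The squared speed of a root density is one quarter of the Fisher information. Since $\Pi_k$ is a contraction,
$$\|b_{ij}\|^2\le\sinh^2\big((y_i+\dots+y_{j-1})/2\big)\qquad(i<j\le r+1).\tag{11}$$

Before projection, the derivative along $\boldsymbol R_{1o}$ is a multiple of $x_1x_o\psi_y$, with squared norm $(n-1)^2/(4n)\ge n/16$. This function is a product over coordinates. In one dimension, the mean of $\mathcal N$ is $\frac14(z+z^{-1})-\frac12$ for a Gaussian root density of variance $z$. After multiplication by $x$ and normalization, it is $\frac34(z+z^{-1})-\frac12$.

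Here the first $r$ variances lie in $[1,n]$, and the others equal $1$. The mean of $\mathcal N$ for the normalized derivative is therefore at most $rn+1\le k/2$. By Markov's inequality, $\Pi_k$ keeps at least half of its squared norm:
$$\|b_{1o}\|^2\ge n/32.\tag{12}$$

Suppose finally that, for some $\tau>0$,
$$y_j\le(g_j-\tau)_+\quad\text{for all }j.\tag{13}$$
Every nonzero sum $y_i+\dots+y_{j-1}$ is then at most $a_i-a_j-\tau$. Use (11) and $\sinh(x-\tau/2)\le e^{-\tau/2}\sinh x$. Each fraction in (10) is then at most $e^{-\tau}/4$.

*Known strengths.* Take $\tau=r^{-1}\log(s/n)$. Since $\sum_j(g_j-\tau)_+\ge\log n$, some $y$ with $\sum_jy_j=\log n$ satisfies (13). Equations (9), (10) and (12) give
$$\mathcal E\ge c_rne^\tau\ge c_rk(s/k)^{1/r}.$$

*Unknown strengths.* Take $\tau=(3r)^{-1}\log(s/n)$. Fix a smooth function $\chi$ supported in $(-1,1)$ with $\sum_{z\in\mathbb Z}\chi^2(x-z)=1$. For $z\in\mathbb Z^r$, put
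$$\chi_z=\prod_j\chi(g_j/\tau-z_j).$$
Keep the finitely many $z$ for which $\chi_z\ne0$ at some regime in $\mathcal R_\lambda$. At any such regime,
$$g_j-3\tau<\tau(z_j-2)<g_j-\tau.$$
By the left inequality, we can choose $y(z)$ with $0\le y_j(z)\le\tau(z_j-2)_+$ and $\sum_jy_j(z)=\log n$. By the right inequality, $y(z)$ satisfies (13) wherever $\chi_z\ne0$.

Define $F=\bigoplus_z\chi_zF_{y(z)}$, which lies in $\mathcal C_k$. The weights $\chi_z$ are rotation-invariant, and their squares sum to one on $\mathcal R_\lambda$. Hence (12) still holds, and each fraction in (10) is still at most $e^{-\tau}/4\le\tau^{-2}$.

Since $0\le\partial a_i/\partial\log\ell_i\le1$, we also have $\|\partial_iF\|^2\le C_r\tau^{-2}$. Thus, throughout $\mathcal R_\lambda$,
$$\mathcal E\ge c_rn\tau^2\ge c_rk\log^2(es/k).\qquad\square$$

*Proof of Corollary 7.* Let $N=\dim V$. Since $\mathcal E>0$, the orthogonal vectors $b_{1j}$, $j>r$, are nonzero. So $N\ge p-r\ge\sqrt p$.

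Put $k=\lceil4\log N/\log p\rceil$. Then $2\le k\le6\log N/\log p$ and $N\le p^{k/4}$. If $k>s$, the lower bound follows at once. Otherwise, (5) and (9) give
$$\eta s\le112r^2k(s/k)^{1/r}\le112r^2\sqrt{ks},$$
so $k\ge c_r\eta^2s$.

For the converse, use the encoder for unknown strengths with $k=\lfloor s\rfloor$. It is either Ridge-Log or a direct sum of at most $(C_r\log p)^r$ blocks, each of dimension $\binom{p+k}k\le(p+1)^k$. □

### B.5 BENCHMARKS

*Proof of Proposition A.1.* For (i), let $L_{\boldsymbol v}$ be the likelihood ratio for the tilt in direction $\boldsymbol v$. Put $\boldsymbol E_{\boldsymbol v}=\boldsymbol\Sigma^{-1/2}\boldsymbol\Sigma_\theta\boldsymbol\Sigma^{-1/2}-\boldsymbol I$. A Gaussian integral gives, uniformly in the directions,
$$\mathbb E_0L_{\boldsymbol v}L_{\boldsymbol v'}=\det(\boldsymbol I-\boldsymbol E_{\boldsymbol v}\boldsymbol E_{\boldsymbol v'})^{-h/2}\longrightarrow\exp\big(t^2J_{1o}\langle\boldsymbol v,\boldsymbol v'\rangle\big).$$
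Averaged over independent uniform directions, the limit is at most
$$\exp\Big(\frac{t^4J_{1o}^2}{2(p-r)}\Big)\le e^{t^4s^2}.$$
The inequality $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ proves (i).

For (ii), consider the manifold of matrices $\widetilde{\boldsymbol\Sigma}$ for which $\widetilde{\boldsymbol\Sigma}-\boldsymbol I$ is positive semidefinite of rank $r$. Its dimension is at most $pr$. Give it the Riemannian metric
$$\big\|\widetilde{\boldsymbol\Sigma}^{-1/2}\,d\widetilde{\boldsymbol\Sigma}\,\widetilde{\boldsymbol\Sigma}^{-1/2}\big\|_F^2.$$
By Nash (1954), every Riemannian manifold of dimension $d$ has a $C^1$ isometric embedding in $\mathbb R^{2d+1}$. Apply such an embedding to each window's $\widetilde{\boldsymbol\Sigma}$. Use the code $0$ if $\hat\lambda_r=0$, an event whose probability tends to zero.

Both $B$ and the resulting distance statistic have this metric as their leading quadratic term. By the delta method, both have a limit law of the form found in the proof of Theorem 6(i), with norms computed in this metric.

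In this metric the strength derivatives have norm at most $1$. The rotation derivatives are orthogonal, with $\|b_{ij}\|^2=8\sinh^2((a_i-a_j)/2)$. Thus (10) gives $\nu\le C_r$, while
$$\|b_{1o}\|^2=\frac{2s^2}{1+s}\ge s.$$
The power bound in Theorem 6(i) uses only the limit law, so it applies with $\mathcal E\ge c_rs$. □

*Derivation of Table 1.* For $F=\sum_{i\le r}w(\lambda_i)\boldsymbol u_i\boldsymbol u_i^\top$, we have
$$\|\partial_iF\|=\ell_i|w'(\lambda_i)|,\qquad\|b_{ij}\|^2=2(w_i-w_j)^2,\qquad w_o=0.$$
By Lemma B.1, $\nu$ has the order of the right side of (3). For the first three rows, this order is respectively
$$\frac{\sqrt p}{\lambda_r},\qquad\lambda^2,\qquad1+\frac{\sqrt p\,\log^2(1+\lambda_r)}{\lambda_r}.$$
Equation (9) gives the entries. Using $\log(1+\ell_i)$ in place of $\log(1+\lambda_i)$ does not change the order.

For the last two rows, the lower bounds come from Theorem 4 and the preceding proof. In both cases the derivative in $\log\ell_1$ has norm at least $1/2$. Hence $\nu\ge1/2$, and (9) gives the matching upper bounds. □
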